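# Agent-by-Agent Input/Output Analysis of Augmented Primal-Dual Algorithms: A √(log n) Law for Strongly Convex Consensus Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Passivity bounds the total error that disturbances cause in a primal-dual gradient algorithm. It does not prevent this error from concentrating on one of the $n$ agents, so the guarantee for an individual degrades like $\sqrt n$. We show that sufficient augmentation reduces this factor to order $\sqrt{\log n}$. The setting is agreement on any fixed undirected graph, with strongly convex and possibly nonsmooth costs, gradient disturbances, and a common ratio of proportional to integral gain. We bound the entire ranked list of agent errors in terms of the ranked list of disturbances. With suitable tuning, the bound is within a factor $\sqrt2$ of the best worst-case guarantee of any causal algorithm that tracks slowly moving optimizers and depends continuously on the link weights. For identical agents the augmentation threshold is exact: below it, the worst-agent gain can grow polynomially in $n$. Analogous upper bounds hold for suitably tuned EXTRA with smooth costs and decentralized ADMM with differentiable costs.**

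## I. Introduction

In consensus optimization, a group of agents must agree on the minimizer of a sum of private costs while exchanging information only with their neighbours. Applying the primal-dual method to an augmented Lagrangian gives a simple solution: each agent descends its own cost and applies proportional-integral feedback to its disagreement with its neighbours [2]–[4]. When this algorithm runs online, every agent is disturbed, and every agent acts on its own estimate of the optimizer. This paper asks how bad the worst of these estimates can be.

### A. Some Relevant Literature

Our starting point is the work of Simpson-Porco [1], who used passivity to bound the $L_2$-gain from primal disturbances to primal errors by $1/m_{\min}$, where $m_{\min}$ is the smallest modulus of strong convexity. That paper also found that augmentation improves the bound for some problems and not for others. For quadratic programs, Simpson-Porco *et al.* [5] showed that augmentation can either improve or worsen $\mathcal H_2$ performance. Input-to-state stability was studied by Cherukuri *et al.* [6] and Bin *et al.* [7], and a recent dissipativity analysis appears in [8]. These works measure the network state in aggregate.

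Bounds on individual agents are the subject of string stability and scalable input-to-state stability [9]. Tegling *et al.* [10] showed how consensus protocols can lose stability as networks grow, while Hansson and Tegling [11] obtained size-independent maximum-norm transient bounds for a class of linear formations. For identical quadratic costs, our $\ell_p$ estimates are related to the Littlewood–Paley theory of symmetric Markov semigroups [12]. We are not aware of an earlier logarithmic bound on the worst-agent gain for general strongly convex costs on arbitrary graphs.

Our proofs draw on three classical ideas. These are the multipliers of Zames and Falb [13], brought to algorithm analysis in [14]; the positivity of Laplacian-type matrices against repeated monotone nonlinearities [15]; and the practice of estimating a decreasing rearrangement through its distance from its running average [16].

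### B. Aggregate vs. Individual Robustness

Suppose every agent receives a disturbance of norm at most $\delta$. The bound of [1] keeps the root-mean-square error across agents below $\delta/m_{\min}$, but for a particular agent it guarantees only $\sqrt n\,\delta/m_{\min}$. This gap matters in economic dispatch, for example. There the dual problem is a consensus problem for the price, load fluctuations are gradient disturbances, and each generator responds to its own price estimate.

The aggregate gain can also hide the benefit of augmentation. For identical costs $mx^2/2$ it equals $1/m$ on every graph, with or without augmentation. We will see that for these same costs, augmentation decides whether the worst-agent gain grows like $\sqrt{\log n}$ or like a power of $n$.

### C. Contributions

Let $\delta_1\ge\dots\ge\delta_n$ be the $L_2$-norms of the agents' disturbances, and let $\varepsilon_1\ge\dots\ge\varepsilon_n$ be those of their errors, starting from equilibrium. For the dynamics of Section III with augmentation at or above an explicit threshold, Theorem 4.1 establishes the *ranked bound*

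$$\sum_{j=1}^{J}\varepsilon_j^2\;\le\;\frac1{\mu^2}\sum_{j=1}^n\min\Big\{1,\frac Jj\Big\}\,\delta_j^2,\qquad J=1,\dots,n. \tag{1}$$

A local tuning rule gives $\mu=m_{\min}$. The case $J=n$ is then the $1/m_{\min}$ bound of [1], while $J=1$ bounds the worst-agent gain by $\sqrt{1+\ln n}/m_{\min}$. No spectral gap, degree bound or smoothness constant appears.

Theorem 5.1 proves (1) for two discrete-time algorithms under explicit tuning conditions. Theorem 6.1 shows that no algorithm satisfying a continuity property and a tracking property can improve the right-hand side of (1), with $\mu=m_{\min}$, by more than a factor of two in the worst case. Proposition 6.2 shows that the augmentation threshold cannot be lowered.

The main device is to assign each agent its own Zames–Falb multiplier, with a time constant determined by that agent's trajectory.

### D. Notation

The Euclidean norm is $|\cdot|$, and $H_n=\sum_{j=1}^n 1/j\le1+\ln n$. A function $f$ is $m$-strongly convex if $f-\frac m2|\cdot|^2$ is convex. An undirected graph has weights $a_{ij}=a_{ji}\ge0$, degrees $D_i=\sum_ja_{ij}$, and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. On an edge $\{i,j\}$ we write $\Delta x=x_i-x_j$, so that

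$$\sum\nolimits_i (Lx)_i^{\mathsf T}y_i=\sum\nolimits_{\{i,j\}}a_{ij}\,\Delta x^{\mathsf T}\Delta y. \tag{2}$$

We fix an arbitrary horizon $T$. Disturbances and errors are truncated to $[0,T]$ and extended by zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathbb R;\mathbb R^d)$.

## II. Multipliers and Passivity Above a Level

### A. Review of Anticausal Multipliers

For $u\in L_2$ supported in $[0,T]$ and $r\ge0$, define

$$y(t)=(F_ru)(t)=\int_0^\infty e^{-s}u(t+rs)\,\mathrm ds,\qquad N=u-y,\qquad R=ry .$$

The filter $F_r$ has transfer function $1/(1-rs)$, so $\|F_ru\|$ decreases continuously from $\|u\|$ to zero as $r$ grows. The signal $R$ vanishes for $t\ge T$ and satisfies $\dot R=-N$. Since $\langle R,\dot R\rangle=0$, the signals $y$ and $N$ are orthogonal. Hence

$$\langle u,y\rangle=\|y\|^2,\qquad \langle u,N\rangle=\|N\|^2. \tag{3}$$

Now take two such signals $u_i,u_j$, with possibly different parameters $r_i,r_j$, and put $U_i(t)=\int_0^tu_i$. Integrating by parts and using $\Delta u=\Delta y-\Delta\dot R$ gives

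$$\int_0^T\Delta U^{\mathsf T}\Delta N\,\mathrm dt=\langle\Delta u,\Delta R\rangle=\langle\Delta y,\Delta R\rangle. \tag{4}$$

We will combine this with the elementary implication

$$\|y_i\|\ge\|y_j\|\quad\Longrightarrow\quad\langle y_i-y_j,y_i\rangle\ge\tfrac12\|y_i-y_j\|^2 . \tag{5}$$

We also need a finite-horizon form of the Zames–Falb inequality.

*Lemma 2.1 (**Zames–Falb Inequality**):* Let $G:\mathbb R^d\to[0,\infty]$ be closed and convex with $G(0)=0$. Let $x,g\in L_2[0,T]$ satisfy $g\in\partial G(x)$ almost everywhere. If $r>0$ and $\bar x-r\dot{\bar x}=x$ on $[0,T]$, then

$$\int_0^Tg^{\mathsf T}(x-\bar x)\,\mathrm dt\ge-rG(\bar x(T)).$$

*Proof:* The function $G(x)$ is integrable because $0\le G(x)\le g^{\mathsf T}x$. The formula

$$\bar x(t)=e^{-(T-t)/r}\bar x(T)+\int_t^Tr^{-1}e^{-(s-t)/r}x(s)\,\mathrm ds$$

expresses $\bar x(t)$ as an average. Jensen's inequality and integration in $t$ give $\int_0^TG(\bar x)\le rG(\bar x(T))+\int_0^TG(x)$. The claim follows from $g^{\mathsf T}(x-\bar x)\ge G(x)-G(\bar x)$. □

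### B. From Passivity Above a Level to the Ranked Bound

Let $u$ be an element of a Hilbert space and let $\lambda>0$. We call $N$ a *$\lambda$-excess* of $u$ if $\|u-N\|\le\lambda$, with $N=0$ whenever $\|u\|\le\lambda$. Output-strict passivity pairs each input with the whole output. The next lemma pairs it with an excess of the output.

*Lemma 2.2 (**Ranking Lemma**):* Let $u_1,\dots,u_n$ and $w_1,\dots,w_n$ belong to a Hilbert space, and let $\mu>0$. Suppose that for every $\lambda>0$ there are $\lambda$-excesses $N_i$ of $u_i$ such that

$$\mu\sum\nolimits_i\langle u_i,N_i\rangle\le\sum\nolimits_i\langle w_i,N_i\rangle. \tag{6}$$

Then the decreasing rearrangements $(\varepsilon_j)$ of $(\|u_i\|)$ and $(\delta_j)$ of $(\|w_i\|)$ satisfy (1).

*Proof:* Let $I=\{i:\|u_i\|>\lambda\}$. For $i\in I$,

$$\|u_i\|^2-\lambda^2\le\|u_i\|^2-\|u_i-N_i\|^2=2\langle u_i,N_i\rangle-\|N_i\|^2.$$

Summing over $I$, applying (6) and completing the square, we find

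$$\sum\nolimits_{i\in I}(\|u_i\|^2-\lambda^2)\le\mu^{-2}\sum\nolimits_{i\in I}\|w_i\|^2 .$$

Set $\varepsilon_{n+1}=0$, $A_j=\frac1j\sum_{l\le j}\varepsilon_l^2$ and $B_j=\mu^{-2}\sum_{l\le j}\delta_l^2$. When $\lambda>\varepsilon_{j+1}$, the set $I$ has at most $j$ elements. Letting $\lambda\downarrow\varepsilon_{j+1}$ therefore yields $A_j-\varepsilon_{j+1}^2\le B_j/j$. In particular $A_n\le B_n/n$, and for $j<n$,

$$A_j-A_{j+1}=\frac{A_j-\varepsilon_{j+1}^2}{j+1}\le\frac{B_j}{j(j+1)}.$$

Adding these inequalities gives

$$A_J\le\frac{B_n}n+\sum_{j=J}^{n-1}\frac{B_j}{j(j+1)}=\frac1{\mu^2}\sum_{l=1}^n\frac{\delta_l^2}{\max\{l,J\}},$$

which is (1). □

## III. Primal-Dual Algorithm with Agreement Constraints

On a connected undirected graph, consider the problem

$$\underset{x_1,\dots,x_n\in\mathbb R^d}{\text{minimize}}\ \ \sum\nolimits_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad x_i=x_j\ \text{ whenever }a_{ij}>0 .$$

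Each $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed, proper and $m_i$-strongly convex, with $m_i>0$. Infinite values encode local convex constraints. We assume that the common optimizer $x^*$ admits multipliers $z_i^*\in-\partial f_i(x^*)$ with $\sum_iz_i^*=0$. This is automatic for finite costs.

The augmented primal-dual algorithm with gradient disturbances $w_i$ is

$$\Sigma:\quad\begin{cases}\tau_i\dot x_i\in-\partial f_i(x_i)-z_i-k(Lx)_i+w_i\\ \ \ \,\dot z_i=(Lx)_i,\end{cases} \tag{7}$$

with time constants $\tau_i>0$ and augmentation parameter $k\ge0$. In the notation of [1, Section V], $S=E^{\mathsf T}$ for the incidence matrix $E$, and $z=E\nu$, $L=E\tau_\nu^{-1}E^{\mathsf T}$, $K=k\tau_\nu^{-1}$. Thus the dual time constants are arbitrary, but all edges share the same ratio $k$ of proportional to integral gain.

The vector field of (7) is a subdifferential plus a linear map. For locally square-integrable $w$, there is therefore a unique solution starting from the equilibrium $(x^*,z^*)$, and its derivative is locally square-integrable [17, Chapter III]. The *worst-agent $L_2$-gain* is the smallest $\gamma$ such that these solutions satisfy

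$$\max\nolimits_i\|x_i-x^*\|\le\gamma\max\nolimits_i\|w_i\|\qquad\text{for all }w\text{ and }T.$$

Because $T$ is arbitrary, $\gamma$ also bounds root-mean-square errors under persistent disturbances.

## IV. Agent-Wise $L_2$-Gain Analysis of the Augmented Algorithm

*Theorem 4.1 (**Agent-Wise I/O Performance**):* Consider $\Sigma$ under the assumptions of Section III. Suppose that $km_i\ge\tau_i$ for every agent, and set

$$\mu=\max\Big\{\min_i\frac{\tau_i}k,\ \min_i\Big(m_i-\frac{\tau_i}k\Big)\Big\}.$$

For every disturbance and horizon, the solution starting from equilibrium has the following properties:

(i) the sorted errors $\|x_i-x^*\|$ and sorted disturbances $\|w_i\|$ satisfy the ranked bound (1);

(ii) $\max_i\|x_i-x^*\|\le\mu^{-1}\sqrt{H_n}\,\max_i\|w_i\|$;

(iii) for every $2\le p<\infty$,

$$\Big(\sum\nolimits_i\|x_i-x^*\|^p\Big)^{1/p}\le\frac{\sqrt{p/2}}\mu\Big(\sum\nolimits_i\|w_i\|^p\Big)^{1/p}.$$

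The tuning $\tau_i=km_i$ requires no knowledge of the graph and gives $\mu=m_{\min}$. If the $\tau_i$ are all equal, every $k$ at or above the threshold gives $\mu\ge m_{\min}/2$. By (i), if only $s$ agents are disturbed, then $H_n$ in (ii) may be replaced by $H_s$, however large the network is.

In the proof, each agent's signal is low-pass filtered until its norm is at most $\lambda$, and the part removed serves as the excess. Different multipliers at different agents would ordinarily destroy the passivity of the interconnection. Here it survives because every agent selects its multiplier by the same monotone rule.

*Proof:* Write $x_i$ for the error $x_i-x^*$, and let $U_i(t)=\int_0^tx_i$. Then (7) becomes

$$\tau_i\dot x_i+\phi_i+\big(L(U+kx)\big)_i=w_i,\qquad\phi_i\in\partial\Phi_i(x_i), \tag{8}$$

where $\Phi_i(\xi)=f_i(x^*+\xi)-f_i(x^*)+\xi^{\mathsf T}z_i^*$ and $\phi_i\in L_2[0,T]$. For $0\le c\le m_i$, the function $\Phi_i-\frac c2|\cdot|^2$ is convex, nonnegative and zero at the origin. Fix $\lambda>0$. We verify (6) separately for the two constants defining $\mu$.

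*The constant $\min_i\tau_i/k$.* Let $v_i=x_i+k\dot x_i$ on $[0,T]$, extended by zero, and let $V_i=\int_0^tv_i=U_i+kx_i$. With $G_i=\Phi_i-\frac{\tau_i}{2k}|\cdot|^2$, equation (8) reads

$$\frac{\tau_i}kv_i+g_i+(LV)_i=w_i,\qquad g_i\in\partial G_i(x_i). \tag{9}$$

Let $r_i$ be the least $r\ge0$ for which $\|F_rv_i\|\le\lambda$, and set $y_i=F_{r_i}v_i$. Then $N_i=v_i-y_i$ is a $\lambda$-excess of $v_i$.

If $r_i>0$, then $\|y_i\|=\lambda\ge\|y_j\|$ for all $j$. By (4) and (5), every edge therefore satisfies

$$\int_0^T\Delta V^{\mathsf T}\Delta N\,\mathrm dt=\langle\Delta y,r_iy_i-r_jy_j\rangle\ge\frac{r_i+r_j}2\|\Delta y\|^2\ge0. \tag{10}$$

Next we show that $\langle g_i,N_i\rangle\ge0$. This is trivial if $r_i=0$. Otherwise, drop the index and define $\bar x=(ry+kx)/(r+k)$ on $[0,T]$. The relations $r\dot y=y-v$ and $k\dot x=v-x$ imply

$$\bar x-r\dot{\bar x}=x,\qquad N=k\dot x+\frac{r+k}r(x-\bar x).$$

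Apply the chain rule [17, Lemma 3.3] to the first term of $N$ and Lemma 2.1 to the second. Since $y(T)=0$,

$$\langle g,N\rangle\ge kG(x(T))-(r+k)\,G\Big(\frac k{r+k}x(T)\Big)\ge0,$$

where the last step uses convexity and $G(0)=0$.

Now pair (9) with $N_i$ over $[0,T]$ and sum over the agents. Using (2), (3) and (10), we obtain (6) for $u_i=v_i$ with the constant $\min_i\tau_i/k$. Lemma 2.2 gives the ranked bound for the norms $\|v_i\|$. It passes to the errors because

$$\|v_i\|^2=\|x_i\|^2+k|x_i(T)|^2+k^2\int_0^T|\dot x_i|^2\,\mathrm dt\ge\|x_i\|^2 .$$

*The constant $\min_i(m_i-\tau_i/k)$.* We may assume this constant is positive. Call agent $i$ *active* if $\|x_i\|>\lambda$, and put $N_i=0$ for inactive agents. For an active agent, let $r_i$ be the least $r\ge k$ with $\|F_rx_i\|\le\lambda$, and set $y_i=F_{r_i}x_i$ and $N_i=x_i-y_i$. Each $N_i$ is a $\lambda$-excess of $x_i$.

For an active agent, integration by parts gives

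$$\int_0^T\dot x_i^{\mathsf T}N_i\,\mathrm dt=\tfrac12|x_i(T)|^2-r_i^{-1}\langle x_i,N_i\rangle .$$

Lemma 2.1 with $\bar x=y_i$ gives $\langle\phi_i-m_ix_i,N_i\rangle\ge0$. Since $r_i\ge k$ and $\langle x_i,N_i\rangle\ge0$,

$$\int_0^T(\tau_i\dot x_i+\phi_i)^{\mathsf T}N_i\,\mathrm dt\ge\Big(m_i-\frac{\tau_i}k\Big)\langle x_i,N_i\rangle .$$

It remains to show that $Q=\int_0^T(\Delta U+k\Delta x)^{\mathsf T}\Delta N\,\mathrm dt$ is nonnegative on each edge. If neither endpoint is active, then $Q=0$.

Suppose both endpoints are active. Since $r_i>k$ implies $\|y_i\|=\lambda$, applying (5) to the terms $(r_i-k)y_i$ and $(r_j-k)y_j$ gives $\langle\Delta y,\Delta R\rangle\ge k\|\Delta y\|^2$. By (4),

$$Q\ge k\big(\|\Delta y\|^2+\|\Delta x\|^2-\langle\Delta x,\Delta y\rangle\big)\ge0 .$$

Suppose only $i$ is active. Integration by parts gives

$$Q=k\langle x_i-x_j,x_i\rangle+(r_i-k)\langle x_i-x_j,y_i\rangle .$$

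The first term is nonnegative because $\|x_i\|>\lambda\ge\|x_j\|$. If $r_i>k$, then (3) gives $\langle x_i,y_i\rangle=\lambda^2\ge\langle x_j,y_i\rangle$, so the second term is nonnegative too.

Pairing (8) with $N_i$ and summing now yields (6) for $u_i=x_i$. Lemma 2.2 completes the proof of (i).

Statement (ii) is the case $J=1$. For (iii), note that (1) says that $(\mu^2\varepsilon_i^2)$ is weakly majorized by the decreasing sequence $b_i=\sum_{j\ge i}\delta_j^2/j$. With $q=p/2$, convexity and the dual Hardy inequality [18, Chapter IX] give

$$\sum\nolimits_i(\mu\varepsilon_i)^{p}\le\sum\nolimits_ib_i^q\le q^q\sum\nolimits_j\delta_j^{p}. \qquad\square$$

For differentiable costs, other initial states with $\sum_iz_i=0$ only add a bias, independent of $T$, to (ii) and (iii). Indeed, such a state can be reached from equilibrium in unit time by choosing a smooth path $U$ with the required endpoint data and reading $w$ from (8).

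## V. Agent-Wise Gain Analysis of Discrete-Time Algorithms

The same method applies to iterations with one round of communication per step. In this section the costs are differentiable, and signal norms are $\ell_2$-norms over $t=0,\dots,T$. Consider first

$$\begin{aligned}x^{t+1}&=x^t-Lx^t-\alpha\big(\nabla f(x^t)+z^t-w^t\big),\\ z^{t+1}&=z^t+\beta Lx^t .\end{aligned} \tag{11}$$

This is EXTRA [19] with step size $\alpha>0$ and mixing matrices $W=I-L$ and $\tilde W=W+\alpha\beta L$. The customary choice $\tilde W=(I+W)/2$ corresponds to $\beta=1/(2\alpha)$. Consider also

$$\begin{aligned}&\tau_i(x_i^{t+1}-x_i^t)+\nabla f_i(x_i^{t+1})+(Lx^t)_i+z_i^t=w_i^t,\\ &z^{t+1}=z^t+Lx^{t+1}.\end{aligned} \tag{12}$$

For $\tau_i=2D_i$ this is decentralized ADMM [20], with the penalty parameter absorbed into the weights.

*Theorem 5.1 (**Discrete-Time I/O Performance**):* Starting from equilibrium, conclusions (i)–(iii) of Theorem 4.1 hold in the following cases:

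(a) for (11) with $\mu=m(1-\max_iD_i-\alpha\ell)$, provided that each $f_i$ is $m$-strongly convex with $\ell$-Lipschitz gradient, $\beta=m$, and $\mu>0$;

(b) for (12) with $\mu=\min_i(\tau_i-D_i)$, provided that each $f_i$ is differentiable and $m_i$-strongly convex, and $D_i<\tau_i\le m_i$.

For example, take $D_i\le\frac12$ and $\alpha\le1/(4\ell)$. Then EXTRA with $\beta=m$ has worst-agent gain at most $4\sqrt{H_n}/m$. Under the same restrictions, the customary $\beta$ can give polynomial growth (Proposition 6.2).

*Proof:* Again write $x$ for the error. Set $\theta=\alpha m$ in case (a) and $\theta=\frac12$ in case (b). Define

$$v^t=x^t+(x^{t+1}-x^t)/\theta,\qquad V^t=\sum\nolimits_{0\le s<t}v^s .$$

Let $G_i=\Phi_i-\frac{c_i}2|\cdot|^2$ and $g_i=\nabla G_i$, where $c_i=m$ in (a) and $c_i=\tau_i$ in (b). The iterations become

$$\begin{aligned}\text{(a)}\quad& mv_i^t+g_i(x_i^t)+m(LV^t)_i=w_i^t,\\ \text{(b)}\quad&\tau_iv_i^t+g_i(x_i^{t+1})+(LV^t)_i=w_i^t .\end{aligned} \tag{13}$$

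Truncate $v$ to $0\le t\le T$. Extend $x$ by zero for $t<0$, and by the recursion $x^{t+1}=(1-\theta)x^t+\theta v^t$ for $t>T$. Then $x_i$ is an average of shifts of $v_i$, so $\|x_i\|\le\|v_i\|$. We now work in $\ell_2(\mathbb Z)$. All sums below converge absolutely, since $x$ and its filtered versions decay geometrically.

*Multipliers.* Let $\sigma$ be the forward shift, and redefine

$$F_r=(1-\eta)\sum\nolimits_{j\ge0}\eta^j\sigma^j,\qquad\eta=r/(1+r).$$

The squared magnitude of its frequency response is $[1+2r(1+r)(1-\cos\omega)]^{-1}$. We can therefore choose $r_i$, $y_i$, $N_i=v_i-y_i$ and $R_i=r_iy_i$ as we did after (9). Then $N_i=R_i-\sigma R_i$, and

$$P_i:=\langle v_i,N_i\rangle=\|N_i\|^2+\frac{\|N_i\|^2}{2r_i},$$

where the last term is read as zero if $r_i=0$.

*Edges.* Summation by parts and the identity $\langle\Delta N,\Delta R\rangle=\frac12\|\Delta N\|^2$ give

$$\sum_{t=0}^T(\Delta V^t)^{\mathsf T}\Delta N^t=\langle\Delta v,\sigma\Delta R\rangle=\langle\Delta y,\Delta R\rangle-\langle\Delta y,\Delta N\rangle-\tfrac12\|\Delta N\|^2 .$$

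By (5), the first term is at least $\frac12(r_i+r_j)\|\Delta y\|^2$. We also have

$$|\langle\Delta y,N_i\rangle|\le\frac{r_i}2\|\Delta y\|^2+\frac{\|N_i\|^2}{2r_i},\qquad\tfrac12\|\Delta N\|^2\le\|N_i\|^2+\|N_j\|^2,$$

and likewise for $N_j$. The edge sum is thus at least $-P_i-P_j$. By (2),

$$\sum\nolimits_i\sum\nolimits_{t=0}^T(LV^t)_i^{\mathsf T}N_i^t\ge-\sum\nolimits_iD_iP_i. \tag{14}$$

*Agents.* Fix an agent with $r>0$, drop its index, and put $\kappa=\eta(1-\theta)$. Since $I-F_r=\eta(I-\sigma)(I-\eta\sigma)^{-1}$, direct multiplication shows that

$$\theta N=\kappa(\sigma x-x)+(1-\kappa)(\sigma x-F_r\sigma x).$$

Both $x$ and $F_r\sigma x$ are averages of shifts of $\sigma x$. For any such average $\bar x$, convexity and Jensen's inequality give

$$\langle g(\sigma x),\sigma x-\bar x\rangle\ge\sum\nolimits_t\big[G(x^{t+1})-G(\bar x^t)\big]\ge0 .$$

Hence $\langle g(\sigma x),N\rangle\ge0$. Together with (13) and (14), this proves (6) for $u_i=v_i$ in case (b).

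In case (a), $g$ has Lipschitz constant $\ell-m\le\ell(1-\theta)$. For $\bar x=x$, the convexity inequality then improves by the term $\|g(\sigma x)-g(x)\|^2/(2\ell(1-\theta))$. Writing $e=g(\sigma x)-g(x)$, we obtain

$$\langle g(x),N\rangle\ge\frac\eta{2\theta\ell}\|e\|^2-\langle e,N\rangle\ge-\frac{\theta\ell}{2\eta}\|N\|^2\ge-\alpha m\ell\,P .$$

With (13) and (14), this proves (6) in case (a). Lemma 2.2 gives (i) in both cases, and (ii) and (iii) follow as before. □

## VI. Limits on Agent-Wise Performance

### A. A Lower Bound for General Algorithms

Take $d=1$ and $f_i(x)=mx^2/2$. The disturbance changes the cost of agent $i$ to $f_i(x)-w_ix$. For weights $a$, the minimizer subject to agreement along edges is $\Pi_aw/m$, where $\Pi_a$ averages over each connected component.

By an *algorithm* we mean any rule assigning to each choice of weights $a\ge0$ a causal map from $w$ to $x$. The map may be nonlinear, time-varying or infinite-dimensional. We impose two conditions, each for all smooth compactly supported $w$.

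(A1) **Weak links have weak effects:** for each $T$, the response to $w$ depends continuously on $a$ in $L_2[0,T]$.

(A2) **Slow optimizers are tracked:** let $u$ be smooth and supported in $(1,2)$, and set $u_\Theta(t)=\Theta^{-1/2}u(t/\Theta)$. For each $a$, the response to $w+u_\Theta$ satisfies

$$\lim_{\Theta\to\infty}\int_\Theta^{2\Theta}|x-\Pi_au_\Theta/m|^2\,\mathrm dt=0 .$$

Both conditions hold for any finite-dimensional linear time-invariant algorithm whose coefficients are continuous in $a$ and whose transfer matrix is stable with DC gain $\Pi_a/m$. For (A2), the response to $w$ decays exponentially, and Plancherel's theorem handles $u_\Theta$. This class includes (7) with $\tau_i=km$. Condition (A1) does exclude designs that rescale arbitrarily weak links to full strength.

*Theorem 6.1 (**Limit of Performance**):* Consider any algorithm satisfying (A1) and (A2), and any $\delta_1\ge\dots\ge\delta_n>0$. There exist a connected weighted path, a horizon and a disturbance such that, for every $i$,

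$$\|w_i\|\le\delta_i\qquad\text{and}\qquad\|x_i\|^2\ge\frac1{2m^2}\sum_{j=i}^n\frac{\delta_j^2}j .$$

Summing over $i\le J$ gives exactly half the right-hand side of (1) with $\mu=m$, simultaneously for every $J$. In particular, for these costs the best worst-agent gain that such an algorithm can guarantee over all weighted graphs lies between $\sqrt{H_n/2}/m$ and $\sqrt{H_n}/m$. By Theorem 4.1, algorithm (7) guarantees the upper value for all $m$-strongly convex costs.

*Proof:* Fix a smooth $\chi$ supported in $(1,2)$ with $\int\chi^2=1$. For $j=1,\dots,n$, define

$$u_i^{(j)}=i\,\delta_j\sqrt{j^{-2}-(j+1)^{-2}}\;\chi\quad(i\le j),\qquad u_i^{(j)}=0\quad(i>j).$$

The average of the first $j$ components has energy $\delta_j^2(2j+1)/(4j^2)$, which is strictly larger than $\delta_j^2/(2j)$.

We construct the graph and the disturbance in stages. At stage $j$, agents $1,\dots,j$ form a path and the remaining agents are isolated. Add $u^{(j)}_{\Theta_j}$ to the disturbance constructed so far. By (A2), we can choose $\Theta_j$ beyond all earlier time windows and so large that

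$$\int_{\Theta_j}^{2\Theta_j}x_i^2\,\mathrm dt>\frac{\delta_j^2}{2jm^2}\qquad\text{for all }i\le j. \tag{15}$$

By causality, this addition preserves the inequalities (15) from earlier stages. If $j<n$, now connect agents $j$ and $j+1$. By (A1), a sufficiently small positive weight preserves all the strict inequalities obtained so far.

After stage $n$, take $T=2\Theta_n$. The windows are disjoint, so summing (15) gives the lower bound. Finally,

$$\|w_i\|^2=i^2\sum\nolimits_{j\ge i}\delta_j^2\big(j^{-2}-(j+1)^{-2}\big)\le\delta_i^2 . \qquad\square$$

### B. Necessity of the Augmentation Threshold

*Proposition 6.2 (**Insufficient Augmentation**):* Let $d=1$ and $f_i(x)=mx^2/2$. Consider either

(a) the dynamics (7) with $\tau_i=\tau$ and $0\le km<\tau$; or

(b) the iteration (11) with $\beta=1/(2\alpha)$ and $\alpha m\le\frac14$.

There are constants $c,\epsilon>0$ and arbitrarily large trees, with bounded degree and one fixed edge weight, on which the worst-agent gain is at least $cn^\epsilon$. In case (b), the trees satisfy $D_i\le\frac12$.

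For identical agents, the worst-agent gain is therefore $O(\sqrt{\log n})$ uniformly over weighted graphs if and only if $km\ge\tau$. The proof exploits the classical observation that large regular trees have approximate eigenvectors, in the maximum norm, with nonreal eigenvalues.

*Proof:* Suppose that $\zeta\in\mathbb C$ and $D>0$ satisfy $|\zeta-D|<D$. Take the complete $q$-ary tree of depth $h$ with edge weights $D/(q+1)$. Let $X$ have the value $X_j$ at depth $j$, with $X_0=1$, and impose $(L-\zeta I)X=0$ at every vertex except the leaves. The root equation determines $X_1$, and the remaining equations read

$$qX_{j+1}=(q+1)(1-\zeta/D)X_j-X_{j-1}.$$

As $q\to\infty$, the characteristic roots tend to $1-\zeta/D$ and $0$. Fix $q\ge2$ so that both lie inside the unit disk. Then $X_j$ decays geometrically. Since $n\le q^{h+1}$, there are $C,\epsilon>0$ independent of $h$ such that

$$\max\nolimits_i\big|((L-\zeta I)X)_i\big|\le Cn^{-\epsilon}. \tag{16}$$

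In case (a), the transfer matrix is stable. Its modes have denominators $\tau s+m$ and $\tau s^2+(m+k\varrho)s+\varrho$, where $\varrho$ ranges over the positive eigenvalues of $L$. At a fixed $s=\mathrm i\omega\ne0$, the output phasor $X$ is produced by the input phasor $(k+1/s)(L-\zeta I)X$, where

$$\zeta=-\frac{s(m+\tau s)}{1+ks},\qquad\operatorname{Re}\zeta=\frac{\omega^2(\tau-km)}{1+k^2\omega^2}>0 .$$

Thus $|\zeta-D|<D$ for large $D$. Apply this sinusoidal input and let $T\to\infty$. The root has steady-state amplitude one, while (16) makes every input amplitude $O(n^{-\epsilon})$.

In case (b), take $D=\frac12$ and $\theta=\alpha m$. The modal denominators are $\xi-1+\theta$ and

$$\xi^2+(\theta+\varrho-2)\xi+1-\theta-\varrho/2,\qquad0<\varrho\le1,$$

which are stable by the Jury test. At $\xi=e^{\mathrm i\omega}\ne1$, the input phasor is again a fixed multiple of $(L-\zeta I)X$, now with

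$$\frac1\zeta=-\frac{1}{2\theta(\xi-1)}+\frac{1-2\theta}{2\theta(\xi-1+\theta)}.$$

As $\omega\to0$, the real part tends to $(2-3\theta)/(4\theta^2)>1$. Hence $|\zeta-\frac12|<\frac12$ for small $\omega\neq0$, and the same argument applies. □

## VII. Conclusions

We have shown that, for strongly convex agreement problems, augmentation controls how error is shared among the agents. At or above the threshold $km_i=\tau_i$, the algorithm obeys the ranked bound (1) on every fixed undirected graph. At the threshold, its worst-case guarantee is within $\sqrt2$ of the best available under (A1) and (A2). Closing this remaining factor is an open problem.

Some restriction on the constraints is unavoidable. With costs $mx_i^2/2$ and the single constraint $\sqrt{n-1}\,x_1+\sum_{i>1}x_i=0$, the constant disturbance $(0,1,\dots,1)$ moves the optimal $x_1$ by $\sqrt{n-1}/(2m)$. It would be useful to identify the other constraint structures that admit a ranked bound. Our analysis also leaves open edge-dependent gain ratios, communication delays, and the price in convergence rate of the smaller integral gain used in Theorem 5.1.
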